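\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm,braket,bbm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Fast quantum algorithm for Dirichlet problems on arbitrary domains\\ from crude capacity estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Preconditioned quantum solvers for elliptic partial differential equations (PDEs) have a cost polylogarithmic in the number~$N$ of grid points when the domain is a box and the potential is bounded.
We treat second-order finite-difference operators in fixed dimension with Dirichlet conditions on an arbitrary set of grid points, an arbitrary nonnegative potential, and a conductivity of contrast~$K$.
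Besides the coefficients and a lower bound~$\lambda$ on the spectrum, our algorithm needs query access to one number per dyadic cube, its capacity, known only within a factor~$\rho$.
It block-encodes the inverse operator with normalization~$8/\lambda$ and error~$\eps/\lambda$ using $\sqrt{K\rho}\,\log N$ queries, up to factors polylogarithmic in this quantity and in~$1/\eps$.
The exponents of $K$ and $\rho$ are each optimal.
For bounded potentials, $\rho=\cO(\log N)$ is attained on every planar domain by testing whether a square meets the complement, and on a fixed Lipschitz domain in any dimension by membership queries alone.
For general domains we prove that membership queries cannot give polylogarithmic cost, and that cube tests cannot do so in dimension three or higher.
\end{abstract}
\maketitle

Discretizing a second-order elliptic PDE on a grid with $L$ points per side gives a sparse matrix~$A$ whose condition number is typically of order~$L^2$.
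General-purpose quantum linear solvers pay for this number~\cite{HHL}, which cancels their logarithmic dependence on the matrix size.
Bagherimehrab \textit{et al.}~\cite{BNW} proposed to remove it by wavelet preconditioning, and called a PDE `fast-solvable' if polylogarithmic cost is achievable.
Their main theorem concerns bounded coercive forms on a periodic box.
It states that an extended solution state can be prepared with $\cO(\log(1/\eps))$ uses of a block-encoding of~$A$.

That input model is too weak: multiplying separately encoded factors restores the condition number through the normalization~\cite{DP,PGO,Sur}.
Theorem~\ref{thm:lower}(a) below confirms that no algorithm attains the stated bound from an arbitrary block-encoding of~$A$.
Later work builds the preconditioned operator from the coefficients instead.
Deiml and Peterseim~\cite{DP} do so with the BPX multilevel preconditioner~\cite{BPX}, Jin \textit{et al.}~\cite{JLMY} treat finite differences, and Childs \textit{et al.}~\cite{CJK} block-encode the inverse itself.
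Suresh~\cite{Sur} uses Fourier preconditioning to solve periodic two-phase problems of contrast~$K$ with $\cO(K\log(1/\eps))$ queries, and Ref.~\cite{BFB} constructs the wavelet-preconditioned operator of the linearized Poisson--Boltzmann equation.

The main results of these papers are stated for a box and for bounded coefficients.
Operators on irregular domains can be block-encoded~\cite{KAL,PWC}, but the encoding does not remove their condition number.
Nor does it help to model the complement of the domain by a large potential, because fast inversion has a cost that grows with the size of the potential~\cite{TAWL}.
The difficulty is that tiny features matter.
A crack one grid point wide, or a sparse dust of holes, can change the solution by a constant factor.

In this paper we extend fast solvability to Dirichlet conditions on any set of grid points and to any nonnegative potential, provided that crude estimates of local capacities can be queried (Theorem~\ref{thm:main}).
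The query count depends on the shape of the domain and the size of the potential only through the quality of these estimates.
Inaccurate estimates slow the algorithm down but do not change its output.
For large classes of domains, including all planar ones, simple geometric tests supply them (Corollary~\ref{cor:domains}).
Conversely, any solver for the dyadic subproblems with near-optimal normalization provides such estimates (Corollary~\ref{cor:iff}).

Our method does not construct a basis adapted to the domain.
We keep a copy of the unknown function and of its gradient on every dyadic grid, tie consecutive copies together by local linear constraints, and weight the coarse values by the capacity estimates.
We prove that the resulting sparse constraint matrix is well conditioned whatever the geometry.
Singular-value transformation then gives the projector onto the space of admissible gradients, and from it the inverse of~$A$.

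Several ingredients come from earlier work.
Transferring gradients between levels is due to Refs.~\cite{BK,DP}.
The use of capacity in Poincar\'e inequalities goes back to Maz'ya~\cite{Maz}.
Factoring a positive matrix to gain a square root follows Ref.~\cite{OD}, and our pair of estimates for the projector is modeled on witness sizes of span programs~\cite{Rei}.
The classical precedent for planar domains and thick complements is the method of Kornhuber and Yserentant~\cite{KY}, which keeps the coarse functions supported inside the domain; a dust of holes leaves none on the coarse levels.
Spectral coarse spaces~\cite{EGLW} are robust for general coefficients, but they use local eigenvectors, whereas we need only one crude eigenvalue per cube.

\textit{Notation}.---The dimension~$d$ is fixed, and constants~$C$ and those in $\cO(\cdot)$ depend only on~$d$ unless stated otherwise.
Let $L=2^n$ with $n\ge1$, and $N=L^d$.
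For $0\le k\le n$, put $\Lambda_k=(\Z/2^{n-k}\Z)^d$ and $g_k=2^{k(d-2)}$.
Functions on~$\Lambda_k$ are identified with periodic functions on~$\Z^d$, and $\nabla$ is the vector of forward differences with unit step.
The dyadic cubes of level~$k$ are the sets $Q_k(j)=2^k(j+[0,1)^d)\cap\Z^d$ for $j\in\Z^d$.
We write $Q'\sim Q$ for the $3^d$ cubes of the same level that equal or neighbor~$Q$, and $3Q$ for their union.
For a box $S\subset\Z^d$, $\bar v_S$ is the mean of~$v$ on~$S$, and $\norm{v}_S$ and $\norm{\nabla v}_S$ are the Euclidean norms over the points and the edges inside~$S$.
A unitary is an $(\alpha,\delta)$-block-encoding of~$X$ if $\alpha$ times its block with all ancillas in~$\ket0$ is within~$\delta$ of~$X$ in operator norm.

\textit{Outline}.---We first define the operators and their capacities, then give the algorithm and its cost.
Next we build capacity estimates for several classes of domains and prove lower bounds.
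All proofs are in the appendices.

\textit{Fast-solvable PDEs}.---Let $a(x)$ be a real symmetric $d\times d$ matrix with $\id\preceq a(x)\preceq K\id$ for each $x\in\Lambda_0$, and let $q:\Lambda_0\to[0,\infty]$ be arbitrary.
The set $E=\{q=\infty\}$ carries the Dirichlet condition, and $\Omega=\Lambda_0\setminus E$ is the domain, assumed nonempty.
Vectors in~$\mathbb R^\Omega$ are extended by zero, and $A$ is the symmetric matrix on~$\mathbb R^\Omega$ with
\begin{equation}\label{eq:A}
v^TAv=\sum_{x\in\Lambda_0}\nabla v(x)^Ta(x)\nabla v(x)+\sum_{x\in\Omega}q(x)v(x)^2 .
\end{equation}
Thus $L^2A$ is the finite-difference operator on the unit torus with conductivity~$a$ and physical potential~$L^2q$.
The periodic Sturm--Liouville problems of Ref.~\cite{BNW} are the case $E=\emptyset$ and $q=\cO(L^{-2})$.
We assume that a number $0<\lambda\le\lambda_{\min}(A)$ is known, and set $V=q+\lambda$.
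If $E$ contains a coordinate hyperplane, as it does for a domain inside the unit cube, then $\lambda=4/L^2$ is valid.

Call a function on a box~$S$ \emph{admissible} if it vanishes where $V=\infty$, and define its energy by
\begin{equation}
\cE_S(v)=\norm{\nabla v}_S^2+\sum_{x\in S}V(x)v(x)^2,
\end{equation}
with $\infty\cdot0=0$.
No condition is imposed on the faces of~$S$.
Let $\lambda_S$ be the minimum of $\cE_S(v)/\norm v_S^2$ over nonzero admissible~$v$, or $\infty$ if there is none.
The \emph{capacity} of a dyadic cube of level~$k$ is
\begin{equation}\label{eq:cap}
c(Q)=\min\{|Q|\lambda_Q,\ g_k\}.
\end{equation}
For $\rho\ge1$, a \emph{$\rho$-oracle} is a periodic function $\tilde c$ on dyadic cubes such that
\begin{equation}\label{eq:oracle}
c(Q)\le\tilde c(Q)\le\rho\sum_{Q'\sim Q}c(Q').
\end{equation}
Any overestimate of $c$ by at most a factor~$\rho$ qualifies.
The algorithm knows $K$, $\rho$ and~$\lambda$, and makes reversible queries to the values of $a$, $q$ and~$\tilde c$.
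All input numbers are floating-point words of $p$ bits.

\textit{The solution state}.---Our main output is a block-encoding of $A^{-1}$, extended by zero on~$E$.
Given a procedure $\mathcal P_b$ preparing $b/\norm b$ for a source~$b$ on~$\Omega$, it yields the normalized solution $\ket u=u/\norm u$ of $Au=b$ itself.
As usual for normalized output~\cite{TAWL}, this step costs a factor
\begin{equation}\label{eq:chi}
\chi\ge\frac{\norm b}{\lambda\norm u},
\end{equation}
which can be large for oscillatory sources.
The Cauchy--Schwarz inequality gives $\norm b\norm u\ge|\langle v,b\rangle|^2/\langle v,Av\rangle$ for every $v\neq0$.
One can therefore take $\chi=\cO(1)$ whenever $b/\norm b$ has constant overlap with a unit vector of energy $\langle v,Av\rangle=\cO(\lambda)$.

\textit{The algorithm}.---We first separate the conductivity from the geometry.
Define
\begin{equation}
Dv=(\nabla v,\sqrt V\,v),\qquad \cG=\{Dv: v\in\mathbb R^\Omega\},
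\end{equation}
and let $\Pi$ be the orthogonal projector onto~$\cG$.
On pairs $(\gamma,y)$ consisting of a vector field on~$\Lambda_0$ and a function on~$\Omega$, let $\hat a(\gamma,y)=(a\gamma,qy/V)$ and $J(\gamma,y)=y/\sqrt V$.

\begin{lemma}\label{lem:inverse}
We have $\frac12\Pi\preceq\Pi\hat a\Pi\preceq K\Pi$ and $\norm J\le\lambda^{-1/2}$.
Moreover, $A^{-1}=J(\Pi\hat a\Pi)^+J^T$, where $+$ denotes the pseudoinverse.
\end{lemma}

It remains to implement~$\Pi$.
The matrix~$D$ is ill conditioned, so we describe its range by a different linear system.
Call $j'$ a \emph{parent} of~$j$ if $|2j'-j|_\infty\le1$.
Multilinear interpolation~$I$ from $\Lambda_{k+1}$ to~$\Lambda_k$ assigns to~$j$ the mean of the values at its parents.
Let $I'$ act on the $i$th component of a vector field as $I$ does, except that in direction~$i$ it acts as $v\mapsto\frac12v(\lfloor j_i/2\rfloor)$.
Then
\begin{equation}\label{eq:commute}
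\nabla I=I'\nabla,\qquad g_k\norm{I'\gamma}^2\le g_{k+1}\norm\gamma^2 .
\end{equation}

The oracle enters through two sets of positive weights.
Let $S_k(j)=2^k(j+[-4,4)^d)\cap\Z^d$.
Put $w_0=V$ and
\begin{equation}
w_k(j)=\sum_{Q\subset S_k(j)}\tilde c(Q)\qquad(1\le k\le n),
\end{equation}
where the sum runs over cubes of level~$k$.
For $0\le k<n$, put
\begin{equation}\label{eq:m}
m_k(j)=\min\Bigl\{g_k,\ w_k(j),\ \min_{j'\text{ parent of }j}w_{k+1}(j')\Bigr\}.
\end{equation}

The unknown~$z$ consists of values $v_k$ on~$\Lambda_k$ for $0\le k\le n$, with $v_0\in\mathbb R^\Omega$, together with scalar corrections~$y_k$ and vector fields~$\gamma_k$ on~$\Lambda_k$ for $0\le k<n$.
We set $\gamma_n=0$ and use the norm
\begin{equation}\label{eq:norm}
\norm z^2=\sum_{k\le n}\norm{\sqrt{w_k}\,v_k}^2+\sum_{k<n}g_k\bigl(\norm{y_k}^2+\norm{\gamma_k}^2\bigr).
\end{equation}
Matrices are written in the orthonormal coordinates $\sqrt{w_k}\,v_k$, $\sqrt{g_k}\,y_k$ and $\sqrt{g_k}\,\gamma_k$.
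The constraint matrix~$B$ maps $z$ to the residuals
\begin{equation}\label{eq:B}
\begin{split}
r_k&=\sqrt{m_k}\,(v_k-Iv_{k+1}-y_k),\\
s_k&=\sqrt{g_k}\,(\gamma_k-I'\gamma_{k+1}-\nabla y_k),
\end{split}
\end{equation}
for $0\le k<n$.
The output map is the coordinate projection $\Gamma z=(\gamma_0,\sqrt V\,v_0)$.
The next lemma is the main step of the paper.

\begin{lemma}\label{lem:lift}
For every $V:\Lambda_0\to(0,\infty]$ and every $\rho$-oracle, the following hold.

\textup{(i)} Each row and column of~$B$ has $\cO(1)$ nonzero entries, each of size~$\cO(1)$.

\textup{(ii)} $\Gamma(\ker B)=\cG$, and every $f\in\cG$ equals $\Gamma z$ for some $z\in\ker B$ with $\norm z\le C\sqrt{\rho n}\,\norm f$.

\textup{(iii)} Every residual vector~$\xi$ equals $Bz$ for some~$z$ with $\norm z\le Cn\sqrt\rho\,\norm\xi$ and $\norm{\Gamma z}\le C\sqrt n\,\norm\xi$.
\end{lemma}

The circuit consists of three nested singular-value transformations.
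The innermost acts on the sparse matrix
\begin{equation}\label{eq:M}
M=\begin{pmatrix}\Gamma/\sqrt n\\ B\end{pmatrix}
\end{equation}
and produces the projector~$Z$ onto $\ker M^T$.
The second produces the projector onto the kernel of $f\mapsto Z(f,0)$, which is~$\Pi$.
The outermost inverts $\Pi\hat a\Pi$ on~$\cG$.

\textit{Complexity}.---By Lemma~\ref{lem:lift}, the nonzero singular values of~$M$ are at least $1/(Cn\sqrt\rho)$.
The last estimate of the lemma contains no~$\rho$, and for this reason the second transformation has a constant gap.

\begin{lemma}\label{lem:proj}
For $0<\delta<1/2$, a $(1,\delta)$-block-encoding of~$\Pi$ can be implemented with $\cO(n\sqrt\rho\log^2(n\rho/\delta))$ queries to $q$ and~$\tilde c$.
\end{lemma}

Combining Lemmas~\ref{lem:inverse} and~\ref{lem:proj} gives the main result.

\begin{theorem}\label{thm:main}
Fix~$d$.
Let $A$ be the matrix in Eq.~\eqref{eq:A} on a grid of $N=2^{nd}$ points, with $\id\preceq a\preceq K\id$ and arbitrary $q:\Lambda_0\to[0,\infty]$.
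Suppose we are given $0<\lambda\le\lambda_{\min}(A)$ and a $\rho$-oracle~$\tilde c$ for $V=q+\lambda$.
For $0<\eps<1/2$, an $(8/\lambda,\eps/\lambda)$-block-encoding of~$A^{-1}$ can be implemented with $\cO(\sqrt K\log(1/\eps))$ queries to~$a$,
\begin{equation}
T=\cO\bigl(n\sqrt{K\rho}\,\log^3(nK\rho/\eps)\bigr)
\end{equation}
queries to $q$ and~$\tilde c$, and $\cO\bigl(T\,[n\log n+\mathrm{poly}(p,\log(nK\rho/\eps))]\bigr)$ further gates.

Given also $\mathcal P_b$ and a bound~$\chi$ as in Eq.~\eqref{eq:chi}, the state~$\ket u$ can be prepared within~$\eps$ with an expected $\cO(\chi)$ uses of~$\mathcal P_b$ and of this circuit, run with $\eps/(4\chi)$ in place of~$\eps$.
\end{theorem}

The normalization is within a factor~$8$ of $\norm{A^{-1}}$ when $\lambda=\lambda_{\min}(A)$.
With no geometric information one may take $\tilde c=g_k$, for which $\rho=\max\{1,1/\lambda\}$.
The theorem therefore interpolates between a cost proportional to $\lambda^{-1/2}$ and a polylogarithmic one.

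\textit{Irregular boundaries}.---Capacities can be estimated without solving eigenvalue problems.
Set $t(\{x\})=\min\{V(x),1\}$, and for a cube of level $k\ge1$ set
\begin{equation}\label{eq:t}
t(Q)=\min\Bigl\{g_k,\ \sum_{Q'\text{ child of }Q}t(Q')\Bigr\}.
\end{equation}
The following is a lattice form of the classical comparison between capacity and Hausdorff content~\cite{AH}.

\begin{lemma}\label{lem:content}
For every $V:\Lambda_0\to[0,\infty]$ and every dyadic cube, $t(Q)/(Cn)\le c(Q)\le Ct(Q)$.
\end{lemma}

Every instance thus has an $\cO(n)$-oracle that can be tabulated with $\cO(N)$ arithmetic operations, independently of~$b$.
In the following cases no table is needed.
A \emph{cube test} reports whether a dyadic cube meets~$E$; a quadtree or a sup-norm distance function provides one.

\begin{corollary}\label{cor:domains}
Suppose $0\le q\le\beta\lambda$ on~$\Omega$, and let $0<\theta\le1$.
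With constants depending on $d$ and~$\beta$, a $\rho$-oracle can be evaluated as follows.

\textup{(a)} If $E=\emptyset$, then $\rho=\cO(1)$ with no queries.

\textup{(b)} If $d\le2$ and $E$ is arbitrary, then $\rho=\cO(n)$ with one cube test.

\textup{(c)} If $d=3$ and every nearest-neighbor component of the periodic set $E\subset\Z^3$ has sup-norm diameter at least~$\theta L$, then $\rho=\cO(n/\theta)$ with one cube test.

\textup{(d)} If $|E\cap3Q|\ge\theta|3Q|$ for every dyadic cube~$Q$ meeting~$E$, then $\rho=\cO(n/\theta)$ with $\cO((n+\log(1/\delta))/\theta)$ membership queries.
This oracle uses a random seed drawn once, and is valid with probability at least $1-\delta$.
\end{corollary}

Case~(a) covers the periodic Sturm--Liouville problems.
For constant $K$ and~$\eps$ and $p=\mathrm{polylog}(n)$, the block-encoding then has $\cO(n^2\log^4n)$ gates.
Case~(b) gives $T=n^{3/2}\sqrt K\,\mathrm{polylog}(nK/\eps)$ on every planar domain, including those with slits, isolated holes or fractal boundaries.
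Case~(c) allows wires and sheets one grid point thick.
By the exterior cone condition, case~(d) holds with $\theta$ independent of~$n$ for any fixed Lipschitz domain compactly contained in the open unit cube.

\textit{Necessity of the inputs}.---The number $1/\lambda_Q$ is the norm of a local inverse, and a well-normalized block-encoding reveals that norm.
This turns Theorem~\ref{thm:main} into an equivalence.
Let $A_Q$ be the matrix of the form~$\cE_Q$ with $q$ in place of~$V$.

\begin{corollary}\label{cor:iff}
Consider a family of potentials~$q$ whose values have $\mathrm{poly}(n)$ bits and are computable in $\mathrm{poly}(n)$ time.
Either both or neither of the following tasks can be done deterministically, for all dyadic cubes~$Q$, in time $\mathrm{poly}(n,\log(1/\eps))$.

\textup{(i)} Estimate $\lambda_{\min}(A_Q)$ within a factor $\mathrm{poly}(n)$.

\textup{(ii)} Report that $A_Q$ is singular, or else output $\alpha\le\mathrm{poly}(n)\norm{A_Q^{-1}}$ and a circuit that is an $(\alpha,\eps\alpha)$-block-encoding of~$A_Q^{-1}$.
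\end{corollary}

The last theorem shows that weaker forms of access fail, and that neither square root in Theorem~\ref{thm:main} can be improved on its own.

\begin{theorem}\label{thm:lower}
\textup{(a)} Let $d=1$ and $E=\emptyset$, with constant coefficients.
If $A$ is accessible only through an arbitrary exact block-encoding of~$A/5$, then preparing~$\ket u$ to small constant error needs $\Omega(L^2)$ queries.
The same holds for the extended state of Ref.~\cite{BNW}, for any orthogonal wavelet that gives the bounded preconditioned condition number assumed there.

\textup{(b)} Let $a=\id$, let $q=\lambda=L^{-2}$ on~$\Omega$, and let $E$ be arbitrary.
An $(8/\lambda,0.1/\lambda)$-block-encoding of~$A^{-1}$ needs $\Omega(L^{1/2})$ queries if only membership queries are allowed.
For $d\ge3$ it needs $\Omega(L^{1/2-1/d})$ queries even if cube tests are also allowed.

\textup{(c)} Let $d\ge2$ and $K,\rho\ge2$, and let $\eps$ be below an absolute constant.
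On all sufficiently fine grids, any circuit for the block-encoding task of Theorem~\ref{thm:main} makes $\Omega(\sqrt K\log(1/\eps))$ queries to~$a$ and $\Omega(\sqrt\rho\log(1/\eps))$ queries to~$q$.
\end{theorem}

\textit{Conclusion and discussion}.---For the operators in Eq.~\eqref{eq:A}, polylogarithmic inversion requires neither a regular boundary nor a bounded potential.
At polylogarithmic contrast, it is enough to know the lowest eigenvalue on each dyadic cube within a polylogarithmic factor.
The sparse system in Eq.~\eqref{eq:B} converts these crude numbers into an inverse of arbitrarily high precision.

Our results concern the discrete system and do not bound the discretization error.
The constants grow at least exponentially with~$d$ in our analysis, and we prove no separation from classical sampling algorithms.
Higher-order operators and Neumann conditions on irregular boundaries are not covered.
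It is open whether the factor~$n$ in~$T$ is necessary, and whether $\sqrt K$ and $\sqrt\rho$ must appear as a product.

\begin{thebibliography}{99}
\bibitem{HHL} A. W. Harrow, A. Hassidim, and S. Lloyd, Phys. Rev. Lett. \textbf{103}, 150502 (2009).
\bibitem{BNW} M. Bagherimehrab, K. Nakaji, N. Wiebe, G. K. Brennen, B. C. Sanders, and A. Aspuru-Guzik, Fast quantum algorithm for differential equations, arXiv:2306.11802.
\bibitem{DP} M. Deiml and D. Peterseim, Quantum realization of the finite element method, arXiv:2403.19512.
\bibitem{PGO} A. Pechan, J. Golden, and D. O'Malley, Block encoding the 3D heterogeneous Poisson equation with application to fracture flow, arXiv:2508.07125.
\bibitem{Sur} K. Suresh, Mesh-independent preconditioning of quantum linear solvers for the periodic two-phase Poisson problem, arXiv:2610.41690.
\bibitem{BPX} J. H. Bramble, J. E. Pasciak, and J. Xu, Math. Comp. \textbf{55}, 1 (1990).
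\bibitem{JLMY} S. Jin, N. Liu, C. Ma, and Y. Yu, Quantum preconditioning method for finite difference discretizations of the Poisson equation via Schr\"odingerization, arXiv:2505.06866.
\bibitem{CJK} A. M. Childs, L. Johnston, B. Kiedrowski, M. Vempati, and J. Yu, Quantum algorithms for heterogeneous PDEs: The neutron diffusion eigenvalue problem, arXiv:2604.05098.
\bibitem{BFB} M. Bagherimehrab, D. Farooqi, G. K. Brennen, B. C. Sanders, and A. Aspuru-Guzik, End-to-end quantum algorithm for differential equations: Application to simulating a biomolecular system, arXiv:2611.26582.
\bibitem{KAL} T. Kharazi, A. M. Alkadri, J.-P. Liu, K. K. Mandadapu, and K. B. Whaley, Explicit block encodings of boundary value problems for many-body elliptic operators, arXiv:2407.18347.
\bibitem{PWC} S. Perera, Y. Wang, and F. Cirak, IQFEM: A quantum finite element method for heterogeneous problems with immersed boundaries, arXiv:2609.14077.
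\bibitem{TAWL} Y. Tong, D. An, N. Wiebe, and L. Lin, Phys. Rev. A \textbf{104}, 032422 (2021).
\bibitem{BK} M. Bachmayr and V. Kazeev, Found. Comput. Math. \textbf{20}, 1175 (2020).
\bibitem{Maz} V. Maz'ya, \textit{Sobolev Spaces}, 2nd ed. (Springer, 2011).
\bibitem{OD} D. Orsucci and V. Dunjko, Quantum \textbf{5}, 573 (2021).
\bibitem{Rei} B. W. Reichardt, Span programs and quantum query complexity, arXiv:0904.2759.
\bibitem{KY} R. Kornhuber and H. Yserentant, Contemp. Math. \textbf{180}, 49 (1994).
\bibitem{EGLW} Y. Efendiev, J. Galvis, R. Lazarov, and J. Willems, Robust domain decomposition preconditioners for abstract symmetric positive definite bilinear forms, arXiv:1105.1131.
\bibitem{AH} D. R. Adams and L. I. Hedberg, \textit{Function Spaces and Potential Theory} (Springer, 1996).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, STOC 2019; numbering as in arXiv:1806.01838.
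\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, Contemp. Math. \textbf{305}, 53 (2002).
\bibitem{Haah} J. Haah, Quantum \textbf{3}, 190 (2019).
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J. Comput. \textbf{26}, 1510 (1997).
\bibitem{BBC} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, J. ACM \textbf{48}, 778 (2001).
\bibitem{Ach} N. I. Achieser, \textit{Theory of Approximation} (Ungar, 1956).
\end{thebibliography}

\onecolumngrid
\appendix

\section{Capacities and weights}

All boxes are subsets of~$\Z^d$, and functions on a box need not be periodic.
The graph Laplacian of a lattice cube~$S$ of side $\ell\ge2$ has spectral gap $4\sin^2(\pi/2\ell)\ge4/\ell^2$.
Hence, for every $\ell\geq 1$,
\begin{equation}\label{eq:poincare}
\norm{v-\bar v_S}_S^2\le\frac{\ell^2}{4}\norm{\nabla v}_S^2 .
\end{equation}
Let $S_k^+(j)=2^k(j+[-5,5)^d)\cap\Z^d$.
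Suppose $Q,Q'\subset S_k^+(j)$ each have at least $2^{kd}$ points.
Comparing both means with the mean on~$S_k^+(j)$ and using Eq.~\eqref{eq:poincare} gives
\begin{equation}\label{eq:means}
g_k\,|\bar v_Q-\bar v_{Q'}|^2\le100\,\norm{\nabla v}^2_{S_k^+(j)} .
\end{equation}
For a cube of level~$k$, put $\cF_Q(v)=\cE_Q(v)+4^{-k}\norm{1-v}_Q^2$.

\begin{lemma}\label{lem:cap}
Let $V$ take values in $[0,\infty]$, and let $Q$ be a dyadic cube of level~$k$.

\textup{(a)} Every admissible~$v$ satisfies $c(Q)\bar v_Q^2\le\cE_Q(v)$ and $c(Q)\le2\cF_Q(v)$.

\textup{(b)} There is an admissible $\psi_Q:Q\to[0,1]$ with $\cF_Q(\psi_Q)\le2c(Q)$.

\textup{(c)} If $k\ge1$, the capacities of the children of~$Q$ sum to at most $16c(Q)$.
\end{lemma}

\begin{proof}
(a) We have $c(Q)\bar v_Q^2\le\lambda_Q\norm v_Q^2\le\cE_Q(v)$.
Also, $c(Q)(1-\bar v_Q)^2\le g_k\norm{1-v}_Q^2/|Q|=4^{-k}\norm{1-v}_Q^2$.
Now use $1\le2\bar v_Q^2+2(1-\bar v_Q)^2$.

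(b) If $c(Q)=g_k$, take $\psi_Q=0$.
Otherwise let $v$ minimize the Rayleigh quotient, with $\norm v_Q^2=|Q|$.
Equation~\eqref{eq:poincare} gives $\norm{v-\bar v_Q}_Q^2\le4^{k-1}c(Q)\le|Q|/4$, so
\begin{equation}\label{eq:ground}
\cE_Q(v)=c(Q),\qquad \bar v_Q^2\ge3/4 .
\end{equation}
Thus $\cF_Q(v/\bar v_Q)\le\frac43\cdot\frac54\,c(Q)$.
Truncating $v/\bar v_Q$ to $[0,1]$ preserves admissibility and increases no term of~$\cF_Q$.

(c) Apply (a) to the restriction of~$\psi_Q$ to each child~$Q'$.
This gives $\sum_{Q'} c(Q')\le2\sum_{Q'}\cF_{Q'}(\psi_Q)\le8\cF_Q(\psi_Q)\le16c(Q)$.
\end{proof}

Write $(R_kv)(j)$ for the mean of~$v$ on~$Q_k(j)$.

\begin{lemma}\label{lem:weights}
\textup{(a)} For $1\le k\le n$ and $v$ admissible on $S_k^+(j)$, we have $w_k(j)\,(R_kv)(j)^2\le C\rho\,\cE_{S_k^+(j)}(v)$.

\textup{(b)} For $1\le k<n$, we have $w_k(j)\le C\rho\,m_k(j)$.
At level zero, $\min\{V(x),1\}\le16\,m_0(x)$.

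\textup{(c)} For $1\le k<n$ and $S=S_k(j)$, there is an admissible $\psi:S\to[0,1]$ with $\cE_S(\psi)+4^{-k}\norm{1-\psi}_S^2\le Cm_k(j)$.
\end{lemma}

\begin{proof}
Let $\sigma$ and $\sigma^+$ be the sums of $c(Q)$ over the level-$k$ cubes in $S_k(j)$ and in $S_k^+(j)$, respectively.
For $k\ge1$, Eq.~\eqref{eq:oracle} gives
\begin{equation}\label{eq:sandwich}
\sigma\le w_k(j)\le3^d\rho\,\sigma^+ .
\end{equation}
If $0\le k<n$ and $j'$ is a parent of~$j$, then $S_k^+(j)\subset S_{k+1}(j')$.
Lemma~\ref{lem:cap}(c) and $c\le\tilde c$ therefore give
\begin{equation}\label{eq:parent}
\sigma^+\le\min\{10^dg_k,\ 16\,w_{k+1}(j')\}.
\end{equation}

(a) For each level-$k$ cube $Q\subset S_k^+(j)$, Lemma~\ref{lem:cap}(a), the bound $c(Q)\le g_k$ and Eq.~\eqref{eq:means} give
\[
c(Q)(R_kv)(j)^2\le2c(Q)\bar v_Q^2+2g_k|\bar v_Q-(R_kv)(j)|^2\le C\cE_{S_k^+(j)}(v).
\]
Sum over~$Q$ and use Eq.~\eqref{eq:sandwich}.

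(b) The first claim follows from Eqs.~\eqref{eq:m}, \eqref{eq:sandwich} and~\eqref{eq:parent}.
For the second, $\min\{V(x),1\}=c(\{x\})$.
This is at most $g_0$, at most $w_0(x)$, and at most $16w_1(j')$ by Eq.~\eqref{eq:parent}.

(c) For each of the $8^d$ level-$k$ cubes $Q\subset S$, extend $\psi_Q$ to~$S$ by repeated reflection in the planes halfway between adjacent cubes.
Every cube then carries a mirror copy of~$\psi_Q$, and the extension has zero difference along edges joining two cubes.
Let $\psi=\min_Q\psi_Q$.
Along any edge, $|\nabla\psi|^2\le\sum_Q|\nabla\psi_Q|^2$, and at any point, $(1-\psi)^2\le\sum_Q(1-\psi_Q)^2$.
On each~$Q$ we have $0\le\psi\le\psi_Q$, so $\psi$ is admissible and $\sum_{x\in Q}V\psi^2\le\sum_{x\in Q}V\psi_Q^2$.
The quantity to be bounded is thus at most $8^d\sum_Q\cF_Q(\psi_Q)\le2\cdot8^d\sigma$.
Finally, $\sigma\le Cm_k(j)$ by Eqs.~\eqref{eq:sandwich} and~\eqref{eq:parent}, since $\sigma\le\sigma^+$.
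\end{proof}

\section{The multilevel system}

Here we prove Lemma~\ref{lem:lift}.
We first verify Eq.~\eqref{eq:commute}.
In one dimension, $(\nabla Iv)(2j)=(\nabla Iv)(2j+1)=\frac12(\nabla v)(j)$, and taking tensor products gives $\nabla I=I'\nabla$.
Linear and piecewise-constant interpolation in one dimension have nonnegative entries, row sums~$1$ and column sums~$2$, so their norms are at most~$\sqrt2$.
Thus $\norm{I'}^2\le2^{d-2}=g_{k+1}/g_k$.

\subsection{Sparsity}

The maps $I$, $I'$ and $\nabla$ have bounded stencils.
In orthonormal coordinates, the entries of the row $r_k(j)$ have sizes
\[
\sqrt{m_k(j)/w_k(j)},\qquad I_{jj'}\sqrt{m_k(j)/w_{k+1}(j')},\qquad \sqrt{m_k(j)/g_k}.
\]
The first entry is absent if $k=0$ and $j\in E$.
All are at most~$1$ by Eq.~\eqref{eq:m}.
The entries of the rows~$s_k$ are bounded in terms of~$d$.
This proves~(i).

\subsection{The kernel}

If $Bz=0$, then $\nabla v_k-I'\nabla v_{k+1}=\nabla y_k=\gamma_k-I'\gamma_{k+1}$ for all $k<n$.
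Since $\Lambda_n$ is a single point, $\nabla v_n=0=\gamma_n$.
Downward induction gives $\gamma_k=\nabla v_k$, so $\Gamma z=Dv_0\in\cG$.

Conversely, let $v\in\mathbb R^\Omega$, and set $v_k=R_kv$, $y_k=v_k-Iv_{k+1}$ and $\gamma_k=\nabla v_k$.
Then $Bz=0$ and $\Gamma z=Dv$.
The number $y_k(j)$ and each component of $\gamma_k(j)$ are convex combinations of differences between means of~$v$ on cubes of level $k$ or $k+1$ inside~$S_k^+(j)$.
Equation~\eqref{eq:means} gives
\[
g_k\bigl(y_k(j)^2+|\gamma_k(j)|^2\bigr)\le C\norm{\nabla v}^2_{S_k^+(j)} .
\]
For $k\ge1$, Lemma~\ref{lem:weights}(a) gives $w_k(j)v_k(j)^2\le C\rho\,\cE_{S_k^+(j)}(v)$.
As $j$ runs over one period, the boxes $S_k^+(j)$ cover each point and edge of the torus at most $10^d$ times, counted with multiplicity.
Each level therefore contributes at most $C\rho\norm{Dv}^2$ to Eq.~\eqref{eq:norm}.
This proves~(ii).

\subsection{A right inverse}

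We solve separately for each kind of residual and add the results.

\emph{A single residual at a level $1\le k<n$.}
We work on~$\Z^d$ with finitely supported arrays.
Fix~$j$, let $S=S_k(j)$ and $m=m_k(j)$, take $\psi$ from Lemma~\ref{lem:weights}(c), and put $\eta=1-\psi$.
Define the hat function and its nodal values by
\[
\phi(x)=\prod_{\nu=1}^d\bigl(1-|2^{-k}x_\nu-j_\nu|\bigr)_+,\qquad
\phi_l(i)=\begin{cases}\phi(2^li),&l\le k,\\0,&l>k.\end{cases}
\]
Then $\phi_k$ is the unit vector~$e_j$, and $\phi_l=I\phi_{l+1}$ for $l\ne k$.
For $l<k$, let $\mathcal I_l=\{i:|2^li-2^kj|_\infty\le2^k\}$.
Since $2^k+5\cdot2^l\le4\cdot2^k$, we have $S_l^+(i)\subset S$ for every $i\in\mathcal I_l$.
We may therefore define $h_l=\phi_l\,R_l\eta$ for $l<k$, with value zero wherever $\phi_l=0$.
Let $h_l=0$ for $l\ge k$, and define $z^{k,j}$ by
\begin{equation}
v_l=\phi_l-h_l,\qquad y_l=-(h_l-Ih_{l+1}),\qquad\gamma_l=-\nabla h_l .
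\end{equation}
The function $v_0=\phi\psi$ vanishes on~$E$, as required.
By Eq.~\eqref{eq:commute}, all residuals~$s_l$ vanish.
Moreover $v_l-Iv_{l+1}-y_l=\phi_l-I\phi_{l+1}$, so the only nonzero residual is $r_k=\sqrt m\,e_j$.

We first bound the values.
For $l<k$ we have $v_l=\phi_lR_l\psi$ with $0\le\phi_l\le1$.
Lemma~\ref{lem:weights} and the bounded overlap of the boxes $S_l^+(i)\subset S$ give
\begin{equation}\label{eq:values}
\norm{\sqrt V\,v_0}^2\le Cm,\qquad \norm{\sqrt{w_l}\,v_l}^2\le C\rho\,m\quad(1\le l\le k).
\end{equation}
The case $l=k$ is the bound $w_k(j)\le C\rho m$.

Next we bound the corrections and gradients.
They vanish for $l\ge k$, and for $l<k$ they vanish outside~$\mathcal I_l$.
Fix $i\in\mathcal I_l$, and let $Q=Q_l(i)$ and $x=2^li$.
Consider the expressions
\[
\phi(x)\bar\eta_Q-\phi(x')\bar\eta_{Q'}=\phi(x')(\bar\eta_Q-\bar\eta_{Q'})+(\phi(x)-\phi(x'))\bar\eta_Q ,
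\]
where $Q'\subset S_l^+(i)$ has level $l$ or $l+1$ and its corner~$x'$ satisfies $|x-x'|_\infty\le2^l$.
Up to sign, each component of $\gamma_l(i)$ is such an expression, and for $l<k-1$ the number $y_l(i)$ is a convex combination of them.
We have $|\phi(x)-\phi(x')|\le d\,2^{l-k}$ and $g_l4^{l-k}\bar\eta_Q^2\le4^{-k}\norm\eta_Q^2$.
Together with Eq.~\eqref{eq:means}, this yields
\[
g_l\bigl(y_l(i)^2+|\gamma_l(i)|^2\bigr)\le C\bigl(\norm{\nabla\eta}^2_{S_l^+(i)}+4^{-k}\norm\eta_Q^2\bigr).
\]
The same estimate holds for $l=k-1$, because then $|y_l(i)|\le|\bar\eta_Q|=2\cdot2^{l-k}|\bar\eta_Q|$.
Summing over $i\in\mathcal I_l$ and applying Lemma~\ref{lem:weights}(c) gives $g_l(\norm{y_l}^2+\norm{\gamma_l}^2)\le Cm$.
With Eq.~\eqref{eq:values}, we obtain
\begin{equation}\label{eq:local}
\norm{z^{k,j}}^2\le C\rho n\,m_k(j),\qquad\norm{\Gamma z^{k,j}}^2\le Cm_k(j).
\end{equation}

\emph{All residuals at a level $1\le k<n$.}
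Choose the functions~$\psi$ for one period of indices~$j$, and translate them by multiples of~$L$ for the others.
Given a periodic~$r_k$, put
\[
z^k=\sum_{j\in\Z^d}\frac{r_k(j)}{\sqrt{m_k(j)}}\,z^{k,j}.
\]
This array is periodic, and its only nonzero residual is~$r_k$.
At most $3^d$ terms are nonzero in any coordinate.
Applying the Cauchy--Schwarz inequality in each coordinate, summing over one period and using Eq.~\eqref{eq:local} gives
\begin{equation}\label{eq:level}
\norm{z^k}\le C\sqrt{\rho n}\,\norm{r_k},\qquad\norm{\Gamma z^k}\le C\norm{r_k}.
\end{equation}

\emph{The residual~$r_0$.}
Let $\zeta=r_0/\sqrt{m_0}$.
Set $v_0=\zeta$ and $y_0=0$ where $V\le1$, and set $v_0=0$ and $y_0=-\zeta$ elsewhere.
Put $\gamma_0=\nabla y_0$, and let all other levels vanish.
The only nonzero residual of this vector~$z^0$ is~$r_0$.
By Lemma~\ref{lem:weights}(b), $\norm{z^0}\le C\norm{r_0}$, so Eq.~\eqref{eq:level} also holds for $k=0$.

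\emph{The residuals~$s_k$.}
Set all $v_k$ and~$y_k$ to zero, and define $\gamma_k=I'\gamma_{k+1}+s_k/\sqrt{g_k}$ by downward recursion.
By Eq.~\eqref{eq:commute}, $\sqrt{g_k}\norm{\gamma_k}\le\sum_{l\ge k}\norm{s_l}\le\sqrt n\,\norm s$.
This vector has norm at most $n\norm s$, and its image under~$\Gamma$ has norm at most $\sqrt n\,\norm s$.

Adding these vectors and using $\sum_k\norm{r_k}\le\sqrt n\,\norm r$ proves~(iii).\hfill$\square$

\section{Detailed description and complexity analysis}

\subsection{Singular-value transformation}

We use four results from Ref.~\cite{GSLW}, and write $|X|=(X^\dagger X)^{1/2}$.

(F1) Suppose a matrix has at most $s$ nonzero entries in each row and column, all of modulus at most~$1$.
It has an $(s,\delta)$-block-encoding that makes $\cO(1)$ calls to circuits for the positions and values of its entries.
The number of further gates is linear in the index length plus $\mathrm{polylog}(s/\delta)$ (Lemma~48).

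(F2) Let $P$ be an even real polynomial of degree~$\ell$ with $|P|\le1$ on $[-1,1]$.
A $(1,0)$-block-encoding of~$X$ yields one of $P(|X|)$.
It makes $\ell$ calls to the encoding or its inverse, and uses $\cO(\ell)$ further gates per ancilla qubit (Corollary~18 and Lemma~19).

(F3) If the encoding of the contraction~$X$ in (F2) has error~$\delta$, the output has error at most $4\ell\sqrt\delta$ (Lemma~22).

(F4) For $\tau,\delta\in(0,1/2]$, there are polynomials $P_0$ and $P_1$ as in (F2), of degree $\cO(\tau^{-1}\log(1/\delta))$, with the following properties.
The first satisfies $|P_0(0)-1|\le\delta$ and $|P_0|\le\delta$ on $[\tau,1]$.
The second satisfies $|P_1(x)-\tau^2/(2x^2)|\le\delta$ on $[\tau,1]$ (Lemma~29 and Corollary~67).

In particular, if the nonzero singular values of~$X$ lie in $[\tau,1]$, then $P_0(|X|)$ is within~$\delta$ of the projector onto $\ker X$.

\subsection{The projector}

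\begin{proof}[Proof of Lemma~\ref{lem:proj}]
We first bound the gap of~$M$.
Let $(f,\xi)=Mz$ be in its range.
Choose $z'$ for~$\xi$ as in Lemma~\ref{lem:lift}(iii).
Since $z-z'\in\ker B$, the vector $\sqrt n\,f-\Gamma z'=\Gamma(z-z')$ lies in~$\cG$, and its norm is at most $C\sqrt n(\norm f+\norm\xi)$.
By Lemma~\ref{lem:lift}(ii), it equals $\Gamma z''$ for some $z''\in\ker B$ with $\norm{z''}\le Cn\sqrt\rho\,(\norm f+\norm\xi)$.
Then $M(z'+z'')=(f,\xi)$ and $\norm{z'+z''}\le Cn\sqrt\rho\,\norm{(f,\xi)}$.
Hence every nonzero singular value of~$M$ is at least $1/(Cn\sqrt\rho)$.

Next let $Xf=Z(f,0)$.
We have $Xf=0$ exactly when $(f,0)$ is in the range of~$M$, that is, when $f\in\Gamma(\ker B)=\cG$.
Now let $0\ne f\perp\cG$.
Then $\Gamma^Tf\perp\ker B$, so there is a~$\xi$ with $\Gamma^Tf/\sqrt n+B^T\xi=0$.
Choosing $z$ for this~$\xi$ as in Lemma~\ref{lem:lift}(iii) gives
\[
\norm\xi^2=\langle\xi,Bz\rangle=-\langle f,\Gamma z\rangle/\sqrt n\le C\norm f\norm\xi .
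\]
Since $(f,\xi)\in\ker M^T$,
\[
\norm{Xf}\ge\frac{\langle(f,0),(f,\xi)\rangle}{\norm{(f,\xi)}}\ge\frac{\norm f}{\sqrt{1+C^2}} .
\]
Thus $X$ has kernel~$\cG$, and its nonzero singular values are bounded below by a constant.

To encode~$M$, label each coordinate by its type, its level~$k$ and the point $2^kj\in\Lambda_0$.
Unused labels, including those of $v_0(x)$ for $x\in E$, get zero rows and columns.
The nonzero entries lie in a stencil of bounded size that does not depend on the data.
Its positions are computed with $\cO(n\log 2n)$ gates by decoding~$k$ and adding the corresponding shifts.
Each entry is obtained from $\cO(1)$ values of $q$ and~$\tilde c$ by sums of nonnegative numbers, minima, a quotient and a square root.
Evaluating it to accuracy~$\delta'$ takes $\mathrm{poly}(p,\log(n/\delta'))$ gates.
By Lemma~\ref{lem:lift}(i) and (F1), $M$ has a block-encoding with constant normalization that makes $\cO(1)$ queries.

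Apply $P_0$ to the encoding of~$M^T$ to obtain~$Z$.
Multiply by the coordinate projector onto the valid labels of the first block, which takes $\cO(1)$ queries to~$q$, to obtain~$X$.
Apply $P_0$ to~$X$ and multiply by the same coordinate projector to obtain~$\Pi$.
The outer polynomial has degree $\ell_2=\cO(\log(1/\delta))$.
By (F3), it suffices to implement~$Z$ with error $\delta_1=\Theta((\delta/\ell_2)^2)$.
The inner polynomial then has degree $\ell_1=\cO(n\sqrt\rho\log(1/\delta))$, and $M$ is needed to accuracy $\Theta((\delta_1/\ell_1)^2)$.
The number of queries is $\cO(\ell_1\ell_2)$.
\end{proof}

\subsection{The inverse and the solution state}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
We have $A=D^T\hat aD$ and $0\preceq\hat a\preceq K\id$.
For $v\in\mathbb R^\Omega$,
\[
\norm{Dv}^2=\norm{\nabla v}^2+\sum_{x\in\Omega}q(x)v(x)^2+\lambda\norm v^2\le2v^TAv=2\langle Dv,\hat aDv\rangle .
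\]
This proves the bounds on $\Pi\hat a\Pi$.
The matrix $DA^{-1}D^T$ vanishes on~$\cG^\perp$ and maps $\Pi\hat a\Pi Dv$ to~$Dv$, so it equals $(\Pi\hat a\Pi)^+$.
The remaining claims follow from $JD=\id$ and $V\ge\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Factor $\hat a/K=F^TF$ block by block, using the Cholesky factor of $a(x)/K$.
Each row and column of~$F$ has at most $d$ nonzero entries, of modulus at most~$1$.
By (F1), $F/d$ can be encoded with $\cO(1)$ queries to $a$ and~$q$.
Let $Y=F\Pi/d$ and $\tau=1/(2d\sqrt K)$.
Then $Y^TY=\Pi\hat a\Pi/(d^2K)$, and by Lemma~\ref{lem:inverse} the singular values of~$Y$ on~$\cG$ lie in $[\tau,1]$.
Take $P_1$ from (F4) with error $\eps/16$.
Its degree is $\ell_3=\cO(\sqrt K\log(1/\eps))$, and
\[
\Bigl\lVert\Pi P_1(|Y|)\Pi-\tfrac18(\Pi\hat a\Pi)^+\Bigr\rVert\le\eps/16 .
\]
The matrix $\sqrt\lambda J$ has at most one nonzero entry in each row and column, of modulus at most~$1$, so (F1) encodes it with normalization~$1$.
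Multiplying by it on the left and by its transpose on the right gives $\lambda A^{-1}/8$ within $\eps/16$.

By (F3), the implementation errors add at most $\eps/16$ if $F$, $\sqrt\lambda J$ and~$\Pi$ are encoded with error $\delta=\Theta((\eps/\ell_3)^2)$.
The circuit uses each of them $\cO(\ell_3)$ times, and only $F$ queries~$a$.
Since $\log(1/\delta)=\cO(\log(K/\eps))$, Lemma~\ref{lem:proj} gives the query counts.
Every arithmetic step needs $\cO(\log(nK\rho/\eps))$ bits of accuracy.
The gate count then follows from (F1), (F2) and the encoding of~$M$ above.

For the last claim, run the circuit with error parameter $\eps/(4\chi)$ on $b/\norm b$.
Its flagged component is $\lambda\tilde u/(8\norm b)$, where
\[
\norm{\tilde u-u}\le\frac{\eps\norm b}{4\chi\lambda}\le\frac\eps4\norm u .
\]
This component has norm at least $1/(16\chi)$, and after normalization it is within $\eps/2$ of~$\ket u$.
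Amplitude amplification extracts a flagged component of norm~$\omega$ in an expected $\cO(1/\omega)$ rounds~\cite[Theorem~3]{BHMT}.
\end{proof}

\section{Constructing capacity oracles}

\begin{proof}[Proof of Lemma~\ref{lem:content}]
Let $Q$ have level~$k$.
Unfolding Eq.~\eqref{eq:t} partitions~$Q$ into dyadic cubes~$Q'$, each charged~$g_l$ where $l$ is its level, and single points with $V(x)<1$, each charged~$V(x)$.
The charges sum to~$t(Q)$.
For each cube of the first kind, let $\eta_{Q'}(x)=(1-2^{-l}\operatorname{dist}_\infty(x,Q'))_+$.
Then $\norm{\nabla\eta_{Q'}}^2+4^{-k}\norm{\eta_{Q'}}^2\le Cg_l$.
The function $\psi=1-\max_{Q'}\eta_{Q'}$, with an empty maximum read as zero, takes values in $[0,1]$ and vanishes on those cubes.
It is therefore admissible and satisfies $\cF_Q(\psi)\le Ct(Q)$.
Lemma~\ref{lem:cap}(a) gives the upper bound.

For the lower bound we follow the arguments of Frostman and Wolff~\cite{AH}.
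Assume $t=t(Q)>0$.
Place mass~$t$ on~$Q$ and split it recursively among children in proportion to their $t$-values.
By induction, the resulting measure~$\mu$ satisfies $\mu(Q')\le t(Q')$ for every dyadic $Q'\subset Q$.
In particular, $\mu(Q')\le g_l$ at level~$l$, and $\mu(x)\le V(x)$.

Let $v$ be admissible, and let $Q^l(x)$ be the level-$l$ cube containing~$x$.
Let $G(x)$ be the sum of $|v(x+e_i)-v(x)|$ over the forward edges at~$x$ that lie in~$Q$.
On a subcube of side~$\ell$, averaging one coordinate at a time gives $\sum|v-\bar v|\le\ell\sum G$.
Hence
\[
|\bar v_{Q^l(x)}-\bar v_{Q^{l-1}(x)}|\le C2^{l(1-d)}\sum_{x'\in Q^l(x)}G(x').
\]
Telescoping over~$l$ and integrating against~$\mu$ gives
\[
t\,|\bar v_Q|\le\sum_{x}\mu(x)|v(x)|+C\sum_xG(x)H(x),\qquad H(x)=\sum_{l=1}^k2^{l(1-d)}\mu(Q^l(x)).
\]
The first sum is at most $\sqrt{t\,\cE_Q(v)}$.
Using $\mu(Q^{l'}(x))\le g_{l'}$ and $\sum_x\mu(Q^l(x))=2^{ld}t$, we find
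\[
\norm H_Q^2\le2\sum_{1\le l\le l'\le k}2^{(l+l')(1-d)}\,2^{ld}\,t\,g_{l'}=2t\sum_{1\le l\le l'\le k}2^{l-l'}\le4kt .
\]
Since $\norm G_Q^2\le d\norm{\nabla v}_Q^2$, it follows that $t\,\bar v_Q^2\le Cn\,\cE_Q(v)$.
If $c(Q)=g_k$, then $t\le c(Q)$ directly.
Otherwise apply the last inequality to the function in Eq.~\eqref{eq:ground}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:domains}]
Let $V_E$ equal $\infty$ on~$E$ and $0$ elsewhere.
Write $c_E$ and~$t_E$ for the quantities in Eqs.~\eqref{eq:cap} and~\eqref{eq:t} with this potential, and put $b_k=\min\{2^{kd}\lambda,g_k\}$.
Since $V_E+\lambda\le V\le(1+\beta)(V_E+\lambda)$,
\[
\max\{c_E(Q),b_k\}\le c(Q)\le(1+\beta)(c_E(Q)+b_k).
\]
If $\tilde c_E$ is a $\rho_E$-oracle for~$V_E$, then $(1+\beta)(\tilde c_E+b_k)$ is therefore a $(1+\beta)(\rho_E+1)$-oracle for~$V$.
Taking $\tilde c_E=0$ proves~(a).

In the other cases we set $\tilde c_E(Q)=g_k$ if $Q$ passes a test, and $\tilde c_E(Q)=0$ otherwise.
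Every cube meeting~$E$ will pass, which gives the lower bound in Eq.~\eqref{eq:oracle}.
By Lemma~\ref{lem:content}, it remains to show that $\sum_{Q'\sim Q}t_E(Q')\ge\theta g_k/4$ for every passing cube, with $\theta=1$ in case~(b).

(b) Use the cube test.
For $d\le2$ the sequence~$g_k$ is nonincreasing, so induction gives $t_E(Q)=g_k$ whenever $Q$ meets~$E$.

(c) Use the cube test, and let $x\in Q\cap E$.
The component of~$x$ contains a point at sup-norm distance at least $\theta L/2$ from~$x$.
Follow a path in~$E$ toward that point until its distance from~$x$ first reaches $\lceil\theta2^k/2\rceil\le2^k$.
This path stays in~$3Q$, and its projection onto some axis contains at least $\theta2^k/2$ integers.
For $d=3$, $g_l$ is the side length of a level-$l$ cube.
Hence $\sum_{Q'\sim Q}t_E(Q')$ is the total side length of a family of cubes covering $E\cap3Q$.
Projecting onto the same axis shows that this total is at least $\theta g_k/2$.

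(d) For each level, draw $\cO((n+\log(1/\delta))/\theta)$ independent uniform offsets in a cube of side $3\cdot2^k$, and use them for all cubes of that level.
A cube~$Q$ passes if at least a fraction $\theta/2$ of the corresponding points of~$3Q$ lie in~$E$.
There are at most $2N$ cubes in one period.
Chernoff's bound and a union bound show that, with probability at least $1-\delta$, every cube with $|E\cap3Q|\ge\theta|3Q|$ passes and every cube with $|E\cap3Q|\le\theta|3Q|/4$ fails.
Induction on Eq.~\eqref{eq:t} gives $t_E(Q')\ge4^{-k}|E\cap Q'|$ at level~$k$.
Summing over $Q'\sim Q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
For $Q\subset E$ we use the conventions $\lambda_{\min}(A_Q)=\infty$ and $A_Q^{-1}=0$.
Suppose task~(ii) can be done, and take $\eps=1/4$.
Then $\norm{A_Q^{-1}}\le5\alpha/4$, so $1/\alpha$ solves task~(i).
For a singular matrix we return zero.

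Conversely, suppose task~(i) can be done, and let $Q$ have level~$k$.
The estimate identifies the cases $\lambda_{\min}(A_Q)\in\{0,\infty\}$.
In the remaining case, reflect $q|_Q$ evenly to a torus of side $2^{k+1}$, as in the method of images used in Ref.~\cite{BNW}.
Normalized even extension is an isometry that intertwines $A_Q$ with the periodic operator with $a=\id$.
It is implemented with one Hadamard gate and $k$ controlled-\textsc{not} gates per coordinate.

The dyadic cubes of level at most~$k$ in this torus are mirror images of dyadic subcubes of~$Q$.
Both the periodic operator and the top-level cube have lowest eigenvalue $\lambda_{\min}(A_Q)$.
Indeed, even extension of a minimizer gives one inequality, and deleting the edges between the copies gives the other.
Task~(i) therefore supplies a valid~$\lambda$ within a factor $\mathrm{poly}(n)$ of $\lambda_{\min}(A_Q)$.
Adding $\lambda$ to the potential adds $\lambda$ to every local eigenvalue, so task~(i) also supplies a $\mathrm{poly}(n)$-oracle.
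Theorem~\ref{thm:main} gives the circuit, whose phase angles can be computed in time polynomial in the degrees and the number of bits of accuracy~\cite{Haah}.
\end{proof}

\section{Lower bounds}

This appendix proves Theorem~\ref{thm:lower} by the hybrid method~\cite{BBBV} and the polynomial method~\cite{BBC}.
We write $e$ for the constant unit vector.

\subsection{Access through a block-encoding}

For $0<\nu\le1$, let $A_\nu=(\nabla^T\nabla+\nu L^{-2})/5$.
This is a rescaled discretization of $-u''+\nu u$, and $\norm{A_\nu}\le0.85$.
The matrices~$A_\nu$ commute, so the exact block-encodings
\[
U_\nu=\begin{pmatrix}A_\nu&\sqrt{\id-A_\nu^2}\\ \sqrt{\id-A_\nu^2}&-A_\nu\end{pmatrix}
\]
differ in norm by $\cO(L^{-2})$.
After $T$ queries, the outputs for two values of~$\nu$ are thus within trace distance $\cO(T/L^2)$.
It suffices to find two constant values of~$\nu$ whose target states are a constant distance apart.
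The bound then also holds for expected cost, by stopping each run at a large constant multiple of its expected length.

For the target~$\ket u$, let $M_\nu=5L^2A_\nu$, and let $f$ be the lowest nonconstant cosine mode, normalized.
For the target of Ref.~\cite{BNW}, let $W$ be the full periodic wavelet transform and $P$ the diagonal preconditioner.
Put $M_\nu=5L^2W^TPWA_\nu W^TPW$ and $f=W^T\ket1$.
Here $We=\ket0$, and both $P$ and the unitaries $\exp(\pm i\arccos P)$ that define the extended state fix $\ket0$ and~$\ket1$.

In both cases $M_\nu e=\nu e$ and $f\perp e$.
For $b=(e+f)/\sqrt2$, the system register of the target state is found in~$e$ with probability
\[
\bigl(1+\nu^2\norm{M_\nu^{-1}f}^2\bigr)^{-1}.
\]
We claim that there is a constant $\kappa_0\ge1$ with $\norm{M_1^{-1}f}\ge1/\kappa_0$ and $\norm{M_\nu^{-1}f}\le\kappa_0$ for all $0<\nu\le1$.
In the first case, $f$ is an eigenvector with eigenvalue in $[16,41]$.
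In the second, $M_1$ has the eigenvalue~$1$ and bounded condition number by assumption.
Also $M_\nu\succeq\frac{16}{17}M_1$ on~$e^\perp$, because $L^2\nabla^T\nabla\succeq16$ there.
This proves the claim.
For $\nu=1$ the probability is at most $(1+\kappa_0^{-2})^{-1}$, and for $\nu=1/(2\kappa_0^2)$ it is at least $(1+\kappa_0^{-2}/4)^{-1}$.
These differ by a constant, which proves~(a).

\subsection{Membership queries and cube tests}

Let $\Phi=\lambda\langle e,A^{-1}e\rangle$.
With $\cO(1)$ uses of the block-encoding, one can distinguish $\Phi\ge0.9$ from $\Phi\le0.2$.
If $E$ contains a hyperplane $x_1=\text{const}$, then $\norm{\nabla v}^2\ge4L^{-2}\norm v^2$ for all $v\in\mathbb R^\Omega$, so $\Phi\le1/5$.
If $E$ is empty, then $\Phi=1$.
Given $L$ bits, let $E$ contain the hyperplane $x_1=i$ exactly when bit~$i$ is~$1$.
A membership query costs one bit query.
Distinguishing Hamming weight zero from weight one among $m$ bits needs $\Omega(\sqrt m)$ queries~\cite{BBBV}, which proves the first claim of~(b).

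For $d\ge3$, let $s$ be the least power of two with $s^d\ge10(2d+1)L^2$.
Then $s=\Theta(L^{2/d})$, and $s\le L$ for large~$L$.
Let $E$ consist of the lattice $(s\Z)^d$ together with those hyperplanes $x_1=si$ selected by a string of $L/s$ bits.
If no hyperplane is selected, apply the inequality $\langle e,A^{-1}e\rangle\ge2\langle e,v\rangle-v^TAv$ with $v=e/\lambda$ on~$\Omega$.
This gives
\[
\Phi\ge1-s^{-d}-2dL^2s^{-d}\ge0.9 .
\]
A dyadic cube of side at least~$s$ always meets~$E$, and a smaller one meets at most one candidate hyperplane.
Every cube test or membership query thus depends on at most one bit.
Hence $\Omega(\sqrt{L/s})=\Omega(L^{1/2-1/d})$ queries are needed, which completes~(b).

\subsection{The exponents of $K$ and $\rho$}

Let $m$ be a power of two, let $\omega\in\{0,1\}^m$ be extended periodically, and put $\lambda=L^{-2}$.
Consider the two families
\[
a(x)=\bigl(1+(K-1)\omega_{x_2}\bigr)\id,\quad q=\lambda;
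\qquad\qquad
a=\id,\quad q(x)=\lambda\bigl(1+(\rho-1)\omega_{x_2}\bigr).
\]
For both, $\tilde c(Q)=\min\{(\rho+1)\lambda|Q|,g_k\}$ is a $\rho$-oracle that does not depend on~$\omega$.
Only~$a$ depends on~$\omega$ in the first family, and only~$q$ in the second.

Take $b(x)=N^{-1/2}\exp(2\pi ix_1/L)$.
On products of~$b$ with $m$-periodic functions of~$x_2$, the matrix $L^2A$ acts as the $m\times m$ matrix
\[
L^2\nabla^Ta\nabla+4L^2\sin^2(\pi/L)\,a+L^2q .
\]
As $L\to\infty$ with $m$ fixed, the first term diverges on the complement of the constants, while the other two converge.
The inverse therefore converges to the inverse of the compression to the constants.
Writing $y=|\omega|/m$, we obtain
\[
\lambda\langle b,A^{-1}b\rangle\longrightarrow\Phi(y)=\frac1{1+4\pi^2+\kappa y},
\]
where $\kappa=4\pi^2(K-1)$ in the first family and $\kappa=\rho-1$ in the second.

Suppose the block-encoding~$U$ makes $T\le T_0:=\sqrt\kappa\log(1/\eps)$ queries that depend on~$\omega$.
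Fix $m\ge(T_0^2+\kappa)/\eps$, and take $L$ so large that the limit above is attained within~$\eps$ for every~$\omega$.
The number $8\operatorname{Re}\bra{0,b}U\ket{0,b}$ is a polynomial in~$\omega$ of degree at most~$T$.
Averaging over permutations of the bits~\cite{BBC} gives a univariate polynomial~$P$ of degree at most~$T$ with $|P-\Phi|\le2\eps$ on $\{0,1/m,\dots,1\}$.

On $[0,1]$, Markov's inequality states that $\norm{P'}_\infty\le2T^2\norm P_\infty$.
Hence $\norm P_\infty\le2+\eps\norm P_\infty$, so $\norm P_\infty\le4$.
Since $|\Phi'|\le\kappa$, it follows that $\norm{P-\Phi}_\infty\le6\eps$ on $[0,1]$.

For $\zeta>1$, Chebyshev's formula gives the error of best degree-$T$ approximation to $1/(\zeta-x)$ on $[-1,1]$ as $(\zeta+\sqrt{\zeta^2-1})^{-T}/(\zeta^2-1)$~\cite{Ach}.
With $x=1-2y$ and $\zeta=1+2(1+4\pi^2)/\kappa$, we have $\Phi=(2/\kappa)/(\zeta-x)$.
Since $\kappa\ge1$,
\[
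6\eps\ge\frac{(\zeta+\sqrt{\zeta^2-1})^{-T}}{(1+4\pi^2)(\zeta+1)}\ge C^{-1}\exp(-CT/\sqrt\kappa)
\]
for an absolute constant~$C$.
For $\eps$ below an absolute constant, this gives $T=\Omega(\sqrt\kappa\log(1/\eps))$ and proves~(c).\hfill$\square$

\end{document}
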